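\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{question}{Question}
\newtheorem{claim}{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Overparameterization and the Recovery of Sparse Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When data are sparse combinations of unknown features, classical uniqueness theorems say that sparsity alone singles those features out. These theorems need the learner to know exactly how many features are active at once, and to know within a factor of two how many there are in all. Sparse autoencoders are trained with neither piece of knowledge.

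We determine what is still forced, in the noiseless setting, when both numbers are overestimated. Suppose each observation combines a random $k$ out of $m$ features, and a dictionary of $M\ge m$ vectors reproduces most observations using $k+s$ vectors each. Already at $s=1$, the dictionary need not contain any true feature. We prove that the damage is nevertheless confined: \emph{modulo a single subspace of dimension $O(s)$, the dictionary contains almost every true feature}. This holds whenever $M\le m^{2-\Omega(1)}/k$ and $s\log(2M/m)=o(k)$. It needs polynomially many samples, only the spark condition on the true features, and no condition on the learned ones. Explicit constructions show that both thresholds, and the dimension of the subspace, are essentially optimal.

The proof builds on the principle behind Aaronson, Lee, and Li's account of out-of-distribution generalization: two sparse explanations need only be compared on the features that one of them uses.
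\end{abstract}

\section{Introduction}

Whether a description is simple depends on the vocabulary it is written in. Goodman \cite{goodman} made this point with a speaker for whom ``grue'' is a basic word and ``green'' a contrived one. Aaronson, Lee, and Li \cite{all} recently showed that, once a list of features is given, preferring hypotheses that mention few of them explains a good deal of out-of-distribution (OOD) generalization. We ask about the step before theirs. Can the data tell us which list of features is the right one?

Sparse coding \cite{of} offers an answer: choose the vocabulary in which each observation takes few words to describe. Formally, there are unknown \emph{features} $a_1,\dots,a_m\in\R^n$, and each observation is a linear combination of $k$ of them. The learner looks for a \emph{dictionary} of vectors, called \emph{atoms}, in which the observations are sparse. Under mild conditions, a dictionary of $m$ atoms that explains the data with $k$ atoms per observation must be the true one, up to order and scale \cite{aeb,hs,gh}. Theorems of this kind are a principal reason to hope that sparse autoencoders \cite{bricken,gao} find the concepts a language model really uses.

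However, whoever trains such an autoencoder knows neither $m$ nor $k$, and has to guess a width $M$ and a sparsity $k+s$. The strongest uniqueness theorem we know for this situation, due to Garfinkle and Hillar \cite{gh}, requires $M<2m$ and $s=0$. There is a good reason for the second restriction. Pick any vector $w$, and consider the atoms
\[
a_1+w,\quad a_2+w,\quad\dots,\quad a_m+w,\quad w.
\]
Every observation is a combination of $k+1$ of these, yet if $w$ is long, they all point in nearly the same direction. So one spare word per description lets a rival speaker do without all of our concepts.

Still, this rival is not very foreign. If we ignore the single direction $w$, the two vocabularies translate word for word. Is that an accident of the example?

\begin{question}\label{q:main}
Suppose a dictionary fits the data, but has too many atoms and uses too many of them per observation. What must it have in common with the true features, and how large can the two excesses be?
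\end{question}

\subsection{Our Approach}

The analysis in \cite{all} has three parts that we reuse. Two sparse hypotheses are compared on the union of the features they depend on, and everything else is ignored. A low-dimensional subspace stands in for a small set of coordinates. And the cost of not knowing which features matter is paid by a counting argument, in the manner of Occam's Razor.

We apply the comparison to two sparse explanations \emph{of the same atoms}. Suppose $k+s$ atoms span $k$ true features. Then, modulo $s$ of these atoms, each of the others is a combination of those $k$ features. If some atoms also serve a second set of $k$ features, they acquire a second explanation. The two explanations involve at most $2k$ features together, and these are linearly independent. So the explanations agree up to a matrix of rank $O(s)$, however strange the dictionary is elsewhere.

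This fact is used twice. First, a tuple of atoms that mixes features together pins down about two features per atom. Such a tuple is useful so rarely that a dictionary of width well below $m^2/k$ cannot rely on it. Hence, within a typical observation, most atoms stand for one feature each. Second, an atom can rarely stand for different features in different observations. An Occam argument then shows that a subspace which works for the $k$ features of one observation also works for nearly all $m$ features.

\subsection{Our Results}

Say that a feature is \emph{recovered modulo $V$} if it differs from a multiple of some atom by a vector in the subspace $V$.

\paragraph{Extra width.} As a warm-up, when $s=0$ no subspace is needed. All but an $O(Mk/m^2+1/k)$ fraction of the features appear in the dictionary up to scale, and the threshold $m^2/k$ is tight (Theorem~\ref{thm:width}).

\paragraph{Extra width and extra nonzeros.} Our main result is Theorem~\ref{thm:main}. For $M\le m^{2-\Omega(1)}/k$, it gives a subspace $V$ of dimension $O(s)$ such that the fraction of features not recovered modulo $V$ is
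\[
O\!\left(\frac{s}{k}\,\ln\frac{eMk}{ms}\right)+m^{-\Omega(1)}.
\]
This tends to zero when $s\log(2M/m)=o(k)$. In particular, one may overestimate the width by any constant factor and the sparsity by a small constant percentage, and still recover $99\%$ of the features. The theorem extends to all $M=o(m^2/k)$ at the cost of logarithmic factors.

\paragraph{Matching constructions.} The subspace may need dimension $s$, and an $\Omega(s/k)$ fraction of the features may be lost. The conclusion fails when $s\log(M/m)$ is a large multiple of $k$. It also fails at width $O((m^2/k)\log k)$ (Claim~\ref{cl:tight}).

\paragraph{Generalization.} With $O(nMk\log M)$ samples, the guarantee holds for every dictionary that fits two thirds of the training set (Theorem~\ref{thm:samples}). The resulting translation between features and atoms transfers to any test distribution whose single-feature frequencies are not much larger than $k/m$, whatever its correlations (Corollary~\ref{cor:ood}).

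\medskip
These results concern exact representations, and training supports that overlap with the uniform distribution. They give no quantitative tolerance to noise, and no algorithm for finding a dictionary.

\section{Related Work}

Uniqueness of overcomplete dictionaries was proved by Aharon, Elad, and Bruckstein \cite{aeb}, and under the spark condition alone by Hillar and Sommer \cite{hs}. The work closest to ours is that of Garfinkle and Hillar \cite{gh}. They take supports from an $r$-regular hypergraph in which the edges through each vertex have only that vertex in common. They show that any dictionary of $M$ atoms that fits the data with sparsity $k$ contains at least $m-(r-1)(M-m)$ true features. For $k\ge2$ one has $r\ge2$, so this says nothing once $M\ge2m$. It also uses more than $\binom Mk$ samples. On the other hand, their theorem is stable under small noise and recovers every feature when $M=m$, and ours does not replace it in those respects.

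Algorithmic results such as \cite{sww,agm,av} recover the dictionary from polynomially many samples under stronger assumptions. They do not describe all the oversized dictionaries that fit the data. Bhaskara and Tai \cite{bt} do allow extra atoms and extra nonzeros, but their goal is reconstruction rather than recovery of the features. The same is true of the generalization bounds in \cite{vmb}.

Question~\ref{q:main} is our formalization of a concern raised by experiments on sparse autoencoders. Learned features split and absorb one another \cite{absorb}, a wrong sparsity level produces wrong features \cite{wrong}, and autoencoders can fail on new combinations of features \cite{stop}. For recent theory on these models, see \cite{nkl,dorrell,pkg}. We know of no earlier theorem that describes all dictionaries fitting the data with $s>0$.

Besides \cite{all}, we borrow several standard ideas. Subtracting two $k$-sparse codes is the usual proof of uniqueness under the spark condition \cite{de}. Passing from local agreement to a global labeling by plurality vote is familiar from direct product testing \cite{ikw}. Our last step is a sample compression argument in the sense of Littlestone and Warmuth \cite{lw}. The ``sparse plus low rank'' form of the conclusion resembles the link between linear data structures and matrix rigidity \cite{dgw}, though we use no result from that work.

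\section{Preliminaries}

\paragraph{Notation.} The features $a_1,\dots,a_m$ are the columns of $A\in\R^{n\times m}$. Throughout, $2k\le m$ and $A$ satisfies the \emph{spark condition}: every $2k$ of its columns are linearly independent. A \emph{support} is a $k$-element subset of $[m]$. For $S\subseteq[m]$, we write $A_S:=\Span\{a_j:j\in S\}$, and $\R^S$ for the vectors in $\R^m$ that vanish outside $S$. A dictionary is any list of $M$ vectors in $\R^n$, called atoms.

\begin{definition}
A support $S$ is \emph{$s$-spanned} if $A_S$ lies in the span of at most $k+s$ atoms. Feature $j$ is \emph{recovered modulo} a subspace $V\subseteq\R^n$ if $a_j\in V+\Span\{b\}$ for some atom $b$.
\end{definition}

We work with spanned supports until Section~\ref{sec:gen}, where we return to samples. For a uniformly random support $S$ and a fixed $W\subseteq[m]$,
\begin{equation}\label{eq:contain}
\Pr[W\subseteq S]\le (k/m)^{|W|}.
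\end{equation}
We also need a tail bound and two facts about VC-dimension.

\begin{lemma}\label{lem:tail}
Draw $\ell$ items without replacement from a population in which at least a $\gamma$ fraction are marked, and let $Z$ be the number of marked items drawn. Then $\Pr[Z\le g]\le 2^g e^{-\gamma\ell/2}$ for every $g\ge0$.
\end{lemma}

\begin{proof}
The expectation of a convex function of $Z$ is at most what it would be if we drew with replacement \cite[Theorem 4]{hoeffding}. So $\E[2^{-Z}]\le(1-\gamma/2)^\ell$, and Markov's inequality applies.
\end{proof}

\begin{theorem}[{\cite[Theorem 8.3]{ab}}]\label{thm:vc}
Consider a class of sets indexed by $d$ real parameters. Suppose that membership of a point is a fixed Boolean function of the signs of $q$ functions, each of which is, for every point, a polynomial of degree at most $r$ in the parameters. Then the class has VC-dimension at most $2d\log_2(12qr)$.
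\end{theorem}

\begin{theorem}[{\cite[Theorem 6.8]{ssbd}}]\label{thm:uc}
There is a constant $C$ with the following property. For a class of VC-dimension $d$ and $N\ge C(d+\ln(1/\eta))/\epsilon^2$ independent samples, with probability at least $1-\eta$, every set in the class has empirical frequency within $\epsilon$ of its probability.
\end{theorem}

\subsection{Comparing Two Sparse Explanations}

The next two lemmas are the forms in which we use the comparison principle.

\begin{lemma}\label{lem:compare}
Let $S,S'$ be supports and $U$ a subspace. Suppose that for $i=1,\dots,t$ we have $b_i-Ax_i\in U$ and $b_i-Ax_i'\in U$, where $x_i\in\R^S$ and $x_i'\in\R^{S'}$. Then the vectors $x_i-x_i'$ span a space of dimension at most $\dim U$.
\end{lemma}

\begin{proof}
These vectors lie in $\R^{S\cup S'}$, where $A$ is injective, and $A$ maps them into $U$.
\end{proof}

\begin{lemma}\label{lem:cover}
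For every subspace $V$ with $\dim V<k$, there is a set $K(V)$ of at most $2\dim V$ features that meets $\supp x$ whenever $1\le|\supp x|\le2$ and $Ax\in V$.
\end{lemma}

\begin{proof}
Take a maximal family of such vectors $x$ with pairwise disjoint sets $\supp x$, and let $K(V)$ be the union of these sets. Any $\dim V+1$ members would involve at most $2k$ features, so their images would be linearly independent vectors in $V$. Hence the family has at most $\dim V$ members.
\end{proof}

Lemma~\ref{lem:cover} also shows that working modulo a small subspace does not collapse the features. Outside $K(V)$, they remain nonzero and pairwise non-parallel modulo $V$, so different features must be recovered by different atoms.

\section{Extra Width}

We start with $s=0$, where the reason for the threshold $m^2/k$ is easiest to see.

\begin{theorem}\label{thm:width}
Suppose at least half of all supports are $0$-spanned by a dictionary of $M$ atoms. Then the fraction $\gamma$ of features that are not multiples of atoms satisfies
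\[
\gamma\le\frac{6Mk}{m^2}+\frac3k.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:compare} with $U=0$, an atom equals $Ax$ for at most one $x$ with $|\supp x|\le k$. Call the atom \emph{mixed} if this $x$ exists and has at least two nonzero entries. By \eqref{eq:contain}, a mixed atom lies in $A_S$ with probability at most $(k/m)^2$. So with probability at least $1/4$, a random support $S$ is $0$-spanned and $A_S$ contains at most $g:=4Mk^2/m^2$ mixed atoms.

In that event, $A_S$ has a basis of atoms, of which at least $k-g$ are multiples of distinct features in $S$. Hence at most $g$ features in $S$ are not multiples of atoms. Lemma~\ref{lem:tail} gives $1/4\le2^ge^{-\gamma k/2}$, which rearranges to the stated bound.
\end{proof}

The threshold is tight for $k\ge2$. Designate $\lceil m/k\rceil$ features as hubs, and use the atoms $a_j\pm a_h$ for every hub $h$ and every $j\ne h$. There are $O(m^2/k)$ atoms, and none is a multiple of a feature. But every support containing a hub is $0$-spanned, and at least a $1-1/e$ fraction of supports contain one.

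\section{Extra Nonzeros}

When $s>0$, the preceding proof has nothing to start from, since an atom need not be a sparse combination of features at all. It becomes one only modulo other atoms, and those may change with the support. We nevertheless have the following.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds. Let $1\le s\le k$ and $m\le M<m^2/k$, and define $\delta\in(0,1]$ by $Mk=m^{2-\delta}$. Suppose that at least a $2^{-s}$ fraction of all supports are $s$-spanned by a dictionary of $M$ atoms. Then there is a subspace $V$ with $\dim V\le 28s/\delta$ such that the fraction of features not recovered modulo $V$ is at most
\begin{equation}\label{eq:gamma}
\gamma:=C\left(\frac{s}{\delta^2k}\ln\frac{eMk}{ms}+\Big(\frac{Mk}{m^2}\Big)^{1/8}\right).
\end{equation}
Moreover, $V$ lies in the span of at most $k+s$ atoms.
\end{theorem}

For the proof, set
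\[
\kappa:=(Mk/m^2)^{1/8}=m^{-\delta/8},\qquad t:=\lceil 8s/\delta\rceil,\qquad D:=s+3t\le 28s/\delta.
\]
We may assume that $\kappa\le1/4$ and $2D<k$. Otherwise $\gamma\ge1$ for $C\ge56$, and $V=0$ works. Since $M\ge m$, these assumptions give
\begin{equation}\label{eq:sizes}
m\ge4^8,\qquad k\le\kappa^8m,\qquad M+m+1\le m^2.
\end{equation}
For each $s$-spanned support $S$, fix a linearly independent set $T(S)$ of at most $k+s$ atoms whose span contains $A_S$.

We first match atoms to features inside a single support. Both the matching and the subspace may depend on the support for now.

\begin{lemma}\label{lem:local}
There is a family $\cF$ of $s$-spanned supports, containing at least a $4^{-s}$ fraction of all supports, such that each $S\in\cF$ has
\begin{enumerate}
\item a subspace $V_S$ spanned by at most $D$ vectors, each an atom or a feature, and
\item a set $R(S)$ of at least $k-\kappa k-D$ triples $(b,j,c)$ with $b\in T(S)$, $j\in S$, $c\ne0$, and $b-ca_j\in V_S$, no two of which share an atom or a feature.
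\end{enumerate}
\end{lemma}

\begin{proof}
Let $S$ be $s$-spanned. Extending a basis of $A_S$, choose $T_0(S)\subseteq T(S)$ of size at most $s$ such that
\[
\Span T(S)=U\oplus A_S,\qquad\text{where }U:=\Span T_0(S).
\]
Exactly $k$ atoms remain in $T(S)\setminus T_0(S)$. Each has a unique \emph{code} $x_b\in\R^S$ with $b-Ax_b\in U$.

Consider an ordered tuple $(b_1,\dots,b_r)$ of these $k$ atoms, and let $X$ be the $m\times r$ matrix of their codes. Call the tuple \emph{mixed for $S$} if there are disjoint sets $P,Q\subseteq S$ of size $r$ such that the row submatrices $X_P$ and $X_Q$ are both invertible. The empty tuple counts as mixed.

\emph{Mixed tuples are rare.} Fix a set $T_0$ of at most $s$ atoms and a $t$-tuple of atoms. Consider the supports $S$ for which $T_0(S)=T_0$ and the tuple is mixed. If there are any, fix one of them, with its matrix $X$ and its sets $P,Q$. Let $S'$ be any such support, with matrix $X'$. By Lemma~\ref{lem:compare}, $X-X'$ has rank at most $s$. On the rows in $P\setminus S'$, the matrix $X'$ vanishes, while the rows of $X$ are linearly independent. Hence $|P\setminus S'|\le s$, and likewise $|Q\setminus S'|\le s$. So $S'$ contains at least $2t-2s$ elements of the fixed set $P\cup Q$. By \eqref{eq:contain}, at most a $4^t(k/m)^{2t-2s}$ fraction of supports do so.

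There are at most $(M+1)^s$ choices of $T_0$ and $M^t$ tuples. By Markov's inequality, the fraction of all supports that are $s$-spanned and have at least $(\kappa k)^t$ mixed $t$-tuples is at most
\[
\frac{(M+1)^sM^t4^t(k/m)^{2t-2s}}{(\kappa k)^t}
=(M+1)^s\Big(\frac mk\Big)^{2s}(4\kappa^7)^t
\le m^{4s}\kappa^{6t}\le m^{-2s}.
\]
Let $\cF$ consist of the other $s$-spanned supports. Its density is at least $2^{-s}-m^{-2s}\ge4^{-s}$.

\emph{Few mixed tuples give a matching.} Fix $S\in\cF$. Some mixed tuple $(b_1,\dots,b_r)$ with $r<t$ has fewer than $\kappa k$ mixed extensions $(b_1,\dots,b_r,b)$. Otherwise, starting from the empty tuple, we would obtain at least $(\kappa k)^t$ mixed $t$-tuples. Take such a tuple, with its $X,P,Q$, and put
\[
V_S:=U+\Span\{b_1,\dots,b_r\}+A_{P\cup Q}.
\]
This is spanned by at most $s+3r\le D$ atoms and features.

Let $b\in T(S)\setminus T_0(S)$ be one of the more than $k-\kappa k$ atoms that do not give a mixed extension. Define
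\[
z:=x_b-XX_P^{-1}(x_b)_P,\qquad z':=x_b-XX_Q^{-1}(x_b)_Q,
\]
with $z=z'=x_b$ if $r=0$. Both $Az$ and $Az'$ equal $b$ modulo $V_S$. For $j\notin P$, the minor of $[X\ \,x_b]$ on the rows $P\cup\{j\}$ is $\pm z_j\det X_P$, and the same holds for $Q$ and $z'$. So there are no distinct $j,j'\notin P\cup Q$ with $z_j\ne0$ and $z'_{j'}\ne0$. It follows that one of $z,z'$ has at most one nonzero entry outside $P\cup Q$. Therefore either $b\in V_S$, or $b-ca_j\in V_S$ for some $j\in S$ and $c\ne0$. In the latter case, assign one such pair $(j,c)$ to $b$.

Let $J$ be the set of features assigned to at least one atom. The space $V_S+A_J$ contains more than $k-\kappa k$ linearly independent atoms, so $|J|\ge k-\kappa k-D$. Keeping one atom for each $j\in J$ gives $R(S)$.
\end{proof}

A union bound over the possible subspaces $V_S$ would now finish the proof if $s$ were much smaller than $k/\log m$. To reach the true threshold, we show next that the meaning of an atom hardly depends on the support.

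\begin{lemma}\label{lem:global}
One can give each atom $b$ a label $(j(b),c(b))$, with $j(b)\in[m]$ and $c(b)\ne0$, so that the following holds for some $g=O(\kappa k+s/\delta^2)$. For at least half of the supports $S\in\cF$, at least $k-g$ triples in $R(S)$ have the form $(b,j(b),c(b))$.
\end{lemma}

\begin{proof}
Draw $S$ uniformly from $\cF$. By \eqref{eq:sizes}, $V_S$ takes at most $(M+m+1)^D\le m^{2D}$ values. For each value $V$, define
\[
p(V):=\Pr[V_S=V],\qquad w(V,b,j,c):=\frac1k\Pr\big[V_S=V\text{ and }(b,j,c)\in R(S)\big].
\]
Only finitely many of these weights are nonzero, and $\sum_{b,j,c}w(V,b,j,c)\le p(V)$.

\emph{Removing exceptional features.} Call $j$ \emph{exceptional for $V$} if $j$ is in the set $K(V)$ of Lemma~\ref{lem:cover}, or if
\[
\sum_{b,c}w(V,b,j,c)>\frac{p(V)}{\kappa^2m}.
\]
Each $V$ has at most $2D+\kappa^2m\le2\kappa^2m$ exceptional features. Let $u:=\lceil6\kappa k+32D/\delta\rceil$. By \eqref{eq:contain}, the fraction of all supports containing $u$ or more exceptional features of a given $V$ is at most
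\[
\Big(\frac{2e\kappa^2k}{u}\Big)^u\le\kappa^u\le m^{-4D}.
\]
Now take a union bound over $V$ and condition on $\cF$. The probability that $S$ contains $u$ or more features exceptional for $V_S$ is at most $4^sm^{-2D}\le1/k$. So the expected number of triples in $R(S)$ with an exceptional feature is at most $u+1$.

Let $w'$ be obtained from $w$ by setting it to zero whenever $j$ is exceptional for $V$. We write $\ell=(j,c)$ for a label.

\emph{Counting conflicts.} Suppose that $w'(V,b,j,c)$ and $w'(V',b,j',c')$ are positive and $(j,c)\ne(j',c')$. Then $x:=ce_j-c'e_{j'}$ is nonzero, where $e_j$ denotes a standard basis vector, and $Ax\in V+V'$. Since $\dim(V+V')\le2D<k$, Lemma~\ref{lem:cover} puts $j$ or $j'$ in $K(V+V')$, a set of at most $4D$ features.

For $V=V'$ this is impossible, because the features in $K(V)$ are exceptional. So each pair $(V,b)$ has at most one label of positive weight under $w'$, and therefore
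\begin{equation}\label{eq:spread}
\sum_{\ell}w'(V,b,\ell)\le\frac{p(V)}{\kappa^2m}\quad\text{for all }b,
\qquad
\sum_{b,c}w'(V,b,j,c)\le\frac{p(V)}{\kappa^2m}\quad\text{for all }j.
\end{equation}
For general $V,V'$, consider the conflicts with $j\in K(V+V')$. We bound their total weight using the first inequality in \eqref{eq:spread} for $V'$ and the second for $V$. The conflicts with $j'\in K(V+V')$ are symmetric. This gives
\[
\sum_b\sum_{\ell\ne\ell'}w'(V,b,\ell)\,w'(V',b,\ell')\le 8D\,\frac{p(V)p(V')}{\kappa^4m^2}.
\]
Put $q_b(\ell):=\sum_Vw'(V,b,\ell)$. Summing over $V,V'$ and using $2D<k$,
\begin{equation}\label{eq:conflict}
\sum_b\sum_{\ell\ne\ell'}q_b(\ell)q_b(\ell')\le\frac{4k}{\kappa^4m^2}.
\end{equation}

\emph{Voting.} Give $b$ a label that maximizes $q_b$, and let $\epsilon_b$ be the total $q_b$-weight of its other labels. For every $\ell$ we have $\sum_{\ell'\ne\ell}q_b(\ell')\ge\epsilon_b$, so the term for $b$ in \eqref{eq:conflict} is at least $\epsilon_b^2$. By Cauchy--Schwarz,
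\[
\sum_b\epsilon_b\le\Big(\frac{4Mk}{\kappa^4m^2}\Big)^{1/2}=2\kappa^2\le\kappa.
\]
Thus the expected number of triples in $R(S)$ that disagree with the labeling is at most $u+1+\kappa k$. By Markov's inequality, the lemma holds with
\[
g:=\kappa k+D+2(u+1+\kappa k)=O(\kappa k+s/\delta^2).\qedhere
\]
\end{proof}

Each atom now has a \emph{residual} $v_b:=b-c(b)a_{j(b)}$ that does not depend on the support. This makes subspaces cheap to describe. To name a residual, we point to one of the $k$ features in the support, and then choose among the atoms labeled with it, of which there are $M/m$ on average.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\cF'$ be the family of supports given by Lemma~\ref{lem:global}. It contains at least an $8^{-s}$ fraction of all supports. For $S\in\cF'$, consider the atoms whose triples in $R(S)$ agree with the labeling. Their residuals lie in $V_S$. So we can choose a set $E(S)$ of at most $D$ of these atoms whose residuals span all the others.

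Write $V(E):=\Span\{v_b:b\in E\}$. For $E=E(S)$ we have three properties.
\begin{enumerate}
\item The features $j(b)$, for $b\in E$, are distinct, lie in $S$, and are recovered modulo $V(E)$.
\item At most $g$ features of $S$ are not recovered modulo $V(E)$.
\item $V(E)\subseteq\Span T(S)$ and $\dim V(E)\le D$.
\end{enumerate}
Let $\gamma_0$ be the minimum, over $S\in\cF'$, of the fraction of all $m$ features not recovered modulo $V(E(S))$. By the third property, it suffices to bound $\gamma_0$.

Fix a set $E$ of size $r$ that arises in this way, and draw a uniformly random support. It contains the $r$ features $j(b)$, for $b\in E$, with probability at most $(k/m)^r$. Given that it does, its other $k-r\ge k/2$ elements are drawn without replacement from the remaining features. At least a $\gamma_0$ fraction of those are not recovered modulo $V(E)$. By Lemma~\ref{lem:tail}, the second property then has probability at most $2^ge^{-\gamma_0k/4}$. Summing over $E$,
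\[
8^{-s}\le2^ge^{-\gamma_0k/4}\sum_{r=0}^D\binom Mr\Big(\frac km\Big)^r
\le2^ge^{-\gamma_0k/4}\Big(\frac{eMk}{mD}\Big)^D.
\]
The last step uses $\sum_{r\le D}\lambda^r/r!\le(e\lambda/D)^D$ with $\lambda=Mk/m\ge D$. Taking logarithms and using $D\ge s$,
\[
\frac{\gamma_0k}{4}\le s\ln8+g\ln2+D\ln\frac{eMk}{ms}.
\]
Substituting the bounds on $g$ and $D$ gives \eqref{eq:gamma}.
\end{proof}

\paragraph{Examples of oversized dictionaries.}
Could the subspace be smaller, or the range of $M$ and $s$ larger? The following constructions limit any such improvement. They are verified in Appendix~\ref{app:tight}.

\begin{claim}\label{cl:tight}
Let the features be the first $m$ standard basis vectors of $\R^n$, with $n$ large enough. Let $k\ge2$ and $1\le s\le k$.
\begin{enumerate}
\item[(a)] There is a dictionary of $m+s$ atoms that $s$-spans every support, such that at most $3\dim V$ features are recovered modulo any $V$ with $\dim V<s$.
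\item[(b)] There is a dictionary of $m$ atoms that $s$-spans at least half of the supports, such that at least $2\lfloor sm/(4k)\rfloor-4\dim V$ features are not recovered modulo any given $V$.
\item[(c)] Let $L\ge1$ be an integer, let $s$ be even and divide $2k$, and let $8Lk$ divide $m$. There is a dictionary of at most $(8eL)^{2k/s}\,m$ atoms that $s$-spans every support, such that at most $m/2$ features are recovered modulo any $V$ with $\dim V\le Ls$.
\item[(d)] Let $\ell\ge4(m/k)\ln(2k)$ divide $m$. There is a dictionary of at most $m\ell$ atoms that $0$-spans at least half of the supports, such that at most $2\ell\dim V$ features are recovered modulo any $V$.
\end{enumerate}
\end{claim}

Part (c) shows that the two kinds of excess interact. For any constant $L$, recovery modulo a subspace of dimension $Ls$ can fail once $s\ln(M/m)\ge2k\ln(8eL)$. So the term $(s/k)\ln(M/m)$ in \eqref{eq:gamma} reflects a real threshold: the wider the dictionary, the more accurately one must guess the sparsity.

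\section{Generalization}\label{sec:gen}

We now pass from supports to data. A training sample is $y=Ax$, where a support $S$ is drawn from a distribution $\cD$, and then $x$ is drawn from an arbitrary distribution that has a density on $\R^S$. A dictionary \emph{fits} $y$ if $y$ lies in the span of at most $k+s$ of its atoms.

\subsection{From Samples to Features}

Say that $\cD$ \emph{overlaps} the uniform distribution if every family of supports with probability at least $1/2$ under $\cD$ contains at least a $2^{-s}$ fraction of all supports. This is a condition of the weight-ratio type used in \cite{bsu,all}. It holds, for example, if no support is more than $2^{s-1}$ times as likely as under the uniform distribution.

\begin{theorem}\label{thm:samples}
Let $1\le s\le k$ and $m\le M<m^2/k$, and suppose that $\cD$ overlaps the uniform distribution. There is an absolute constant $C$ such that, for all $\eta\in(0,1)$ and all
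\[
N\ge C\big(nMk\ln M+\ln(1/\eta)\big),
\]
the following holds with probability at least $1-\eta$ over $N$ independent samples. Every dictionary of $M$ atoms that fits at least $2N/3$ of the samples satisfies the conclusion of Theorem~\ref{thm:main}.
\end{theorem}

\begin{proof}
A dictionary fits $y$ exactly when, for some set $T$ of at most $k+s$ atoms, the Gram determinant of $T$ is nonzero and that of the list $(T,y)$ is zero. This is a fixed Boolean function of the signs of at most $2(M+1)^{2k}$ polynomials. They have degree at most $4k$ in the $nM$ entries of the dictionary. By Theorem~\ref{thm:vc}, the sets of fitted points form a class of VC-dimension $O(nMk\log M)$. Apply Theorem~\ref{thm:uc} with $\epsilon=1/6$. With probability at least $1-\eta$, every dictionary in the statement fits a fresh sample with probability at least $1/2$.

Fix such a dictionary. If $S$ is not $s$-spanned, then the vectors $x\in\R^S$ for which $Ax$ is fitted form a finite union of proper subspaces, which has probability zero. So the $s$-spanned supports have probability at least $1/2$ under $\cD$. By overlap, Theorem~\ref{thm:main} applies.
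\end{proof}

For $s=0$ and uniform $\cD$, the same proof gives the conclusion of Theorem~\ref{thm:width}.

\subsection{Changing the Distribution}

Uniform convergence says nothing about combinations of features that have probability zero in training. Recovery does, because it handles each feature separately.

\begin{corollary}\label{cor:ood}
Suppose a dictionary satisfies the conclusion of Theorem~\ref{thm:main}. Let $x\in\R^m$ have any distribution such that $\Pr[x_j\ne0]\le k/(\rho m)$ for all $j$, where $\rho\in(0,1]$. Let $x'$ be obtained from $x$ by zeroing the coordinates of the features not recovered modulo $V$. Then
\[
\E\,|\supp(x-x')|\le\gamma k/\rho,
\]
and $Ax'$ lies in the span of at most $|\supp x'|+k+s$ atoms.
\end{corollary}

\begin{proof}
There are at most $\gamma m$ unrecovered features, which gives the first claim. For each recovered $j$, fix an atom $b_j$ and a scalar $\lambda_j$ with $a_j-\lambda_jb_j\in V$. Then
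\[
Ax'-\sum_{j\in\supp x'}\lambda_jx'_j\,b_j\in V,
\]
and $V$ lies in the span of one fixed set of at most $k+s$ atoms.
\end{proof}

The test distribution may correlate the features in any way, may use adversarial coefficients, and may be at total variation distance $1$ from the training distribution. The corollary concerns what the dictionary can express. A particular trained encoder may still fail to find the representation.

\section{Open Problems}

We have shown that a dictionary which is too wide and not quite sparse enough must still contain nearly all the true features, up to a small shared subspace. Several questions remain.

\paragraph{Noise.} Our arguments use exact ranks. Does a version of Theorem~\ref{thm:main} hold for dictionaries with small constant reconstruction error, when $A$ has the restricted isometry property? How must the dimension of $V$ depend on the error?

\paragraph{Widths near the threshold.} As $M$ approaches $m^2/k$, our bound on $\dim V$ grows from $O(s)$ to $O(s\log m)$. Is $O(s)$ enough whenever $M=o(m^2/k)$?

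\paragraph{Uneven frequencies.} Real features are not equally common. What replaces $m^2/k$ when their frequencies follow a power law?

\paragraph{Repairing a dictionary.} Given only the samples and an oversized dictionary that fits them, can one find $V$ and the true features efficiently?

\section{AI Disclosure}

This paper was written by Claude, an AI model. The proofs have not been refereed or machine-checked.

\begin{thebibliography}{99}\small

\bibitem{all} S.~Aaronson, L.~L.~Lee, and J.~Li. Sparsity and out-of-distribution generalization. arXiv:2603.07388, 2026.

\bibitem{aeb} M.~Aharon, M.~Elad, and A.~M.~Bruckstein. On the uniqueness of overcomplete dictionaries, and a practical way to retrieve them. \emph{Linear Algebra Appl.}, 416(1):48--67, 2006.

\bibitem{ab} M.~Anthony and P.~L.~Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.

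\bibitem{agm} S.~Arora, R.~Ge, and A.~Moitra. New algorithms for learning incoherent and overcomplete dictionaries. In \emph{COLT}, 2014.

\bibitem{av} P.~Awasthi and A.~Vijayaraghavan. Towards learning sparsely used dictionaries with arbitrary supports. In \emph{FOCS}, 2018.

\bibitem{stop} V.~Barin-Pacela, S.~Joshi, I.~Camacho, S.~Lacoste-Julien, and D.~Klindt. Stop probing, start coding: Why linear probes and sparse autoencoders fail at compositional generalisation. arXiv:2603.28744, 2026.

\bibitem{bsu} S.~Ben-David, S.~Shalev-Shwartz, and R.~Urner. Domain adaptation: Can quantity compensate for quality? In \emph{ISAIM}, 2012.

\bibitem{bt} A.~Bhaskara and W.~M.~Tai. Approximate guarantees for dictionary learning. In \emph{COLT}, 2019.

\bibitem{bricken} T.~Bricken et al. Towards monosemanticity: Decomposing language models with dictionary learning. \emph{Transformer Circuits Thread}, 2023.

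\bibitem{absorb} D.~Chanin et al. A is for absorption: Studying feature splitting and absorption in sparse autoencoders. Preprint, 2024.

\bibitem{wrong} D.~Chanin and A.~Garriga-Alonso. Sparse but wrong: Incorrect L0 leads to incorrect features in sparse autoencoders. Preprint, 2025.

\bibitem{de} D.~L.~Donoho and M.~Elad. Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization. \emph{PNAS}, 100(5):2197--2202, 2003.

\bibitem{dorrell} W.~Dorrell. How optimality structures sparse dictionaries: Theory for interpreting SAE representations. arXiv:2606.02385, 2026.

\bibitem{dgw} Z.~Dvir, A.~Golovnev, and O.~Weinstein. Static data structure lower bounds imply rigidity. In \emph{STOC}, 2019.

\bibitem{gao} L.~Gao et al. Scaling and evaluating sparse autoencoders. Preprint, 2024.

\bibitem{gh} C.~J.~Garfinkle and C.~J.~Hillar. On the uniqueness and stability of dictionaries for sparse representation of noisy signals. \emph{IEEE Trans. Signal Process.}, 67(23), 2019. arXiv:1606.06997.

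\bibitem{goodman} N.~Goodman. \emph{Fact, Fiction, and Forecast}. Harvard University Press, 1955.

\bibitem{hs} C.~J.~Hillar and F.~T.~Sommer. When can dictionary learning uniquely recover sparse data from subsamples? \emph{IEEE Trans. Inform. Theory}, 61(11):6290--6297, 2015.

\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58(301):13--30, 1963.

\bibitem{ikw} R.~Impagliazzo, V.~Kabanets, and A.~Wigderson. New direct-product testers and 2-query PCPs. In \emph{STOC}, 2009.

\bibitem{lw} N.~Littlestone and M.~K.~Warmuth. Relating data compression and learnability. Manuscript, 1986.

\bibitem{nkl} W.~Nelson, T.~Karaletsos, and F.~Locatello. Toward identifiable sparse autoencoders. arXiv:2605.31245, 2026.

\bibitem{of} B.~A.~Olshausen and D.~J.~Field. Emergence of simple-cell receptive field properties by learning a sparse code for natural images. \emph{Nature}, 381:607--609, 1996.

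\bibitem{pkg} K.~Peng, J.~Kleinberg, and N.~Garg. A testable theory of atomic features. arXiv:2610.05794, 2026.

\bibitem{ssbd} S.~Shalev-Shwartz and S.~Ben-David. \emph{Understanding Machine Learning: From Theory to Algorithms}. Cambridge University Press, 2014.

\bibitem{sww} D.~A.~Spielman, H.~Wang, and J.~Wright. Exact recovery of sparsely-used dictionaries. In \emph{COLT}, 2012.

\bibitem{vmb} D.~Vainsencher, S.~Mannor, and A.~M.~Bruckstein. The sample complexity of dictionary learning. \emph{JMLR}, 12:3259--3281, 2011.

\end{thebibliography}

\appendix

\section{Proof of Claim~\ref{cl:tight}}\label{app:tight}

If feature $j$ is recovered modulo $V$, then $V$ contains a \emph{witness} $a_j-cb$ for some atom $b$ and scalar $c$. Any family of witnesses is spanned by at most $\dim V$ of its members. So a coordinate that is nonzero in some member of the family is nonzero in one of those spanning members.

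In parts (a) and (c), every atom has the form $w$ or $a_i+w$, where $w\ne0$ vanishes on the first $m$ coordinates. There are then two kinds of witness for $j$. The first kind is $-w$, for some atom $a_j+w$. The second kind is nonzero at coordinate $j$, and has at most two nonzero entries among the first $m$ coordinates. By the observation above, at most $2\dim V$ features have a witness of the second kind.

\paragraph{(a)} Let $W$ be the span of $s$ further standard basis vectors. Choose $w_1,\dots,w_m\in W$ such that every $s$ of them are linearly independent. The atoms are the vectors $a_j+w_j$ together with a basis of $W$, so every support is $s$-spanned. A subspace $V$ with $\dim V<s$ contains at most $\dim V$ of the $w_j$. Hence at most $\dim V+2\dim V$ features are recovered.

\paragraph{(b)} Form $\lfloor sm/(4k)\rfloor$ disjoint pairs of features. Use the atoms $a_i\pm a_j$ for each pair $\{i,j\}$, and $a_j$ for each unpaired $j$. A support needs at most one extra atom for each paired feature that it contains. The expected number of these is at most $s/2$, so at least half of the supports are $s$-spanned. A witness for a paired feature is nonzero on that feature's pair, and on at most one other pair. So the recovered paired features lie in at most $2\dim V$ pairs.

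\paragraph{(c)} Put $q:=8L$ and $h:=2k/s$. Split the features into $s/2$ equal blocks, and split each block into $qh$ equal cells. A \emph{group} is a union of $h$ cells from one block, and so has $2m/(qs)$ features. Each block has $G:=\binom{qh}{h}\le(eq)^h$ groups, and each feature lies in $G/q$ groups. Give each group $H$ its own new standard basis vector $w_H$. The atoms are $w_H$ and $a_j+w_H$, for all $H$ and all $j\in H$. Their number is $sG/2+mG/q\le mG$.

If a support has $k_i$ elements in block $i$, these can be covered by $\lceil k_i/h\rceil$ groups. In total, at most $k/h+s/2=s$ groups are needed, so the support is $s$-spanned. A subspace of dimension at most $Ls$ contains at most $Ls$ of the vectors $w_H$. The number of recovered features is therefore at most
\[
Ls\cdot\frac{2m}{qs}+2Ls\le\frac m4+2Lk\le\frac m2.
\]

\paragraph{(d)} Split the features into blocks of size $\ell$. Use the atoms $a_i\pm a_j$ for all $i<j$ in a common block, of which there are fewer than $m\ell$. Any $r\ge2$ features in one block are spanned by $r$ atoms. So a support is $0$-spanned unless one of its elements is alone in its block. The probability of this is at most
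\[
k\exp\!\Big(-\frac{(\ell-1)(k-1)}{m}\Big)\le k\exp\!\Big(-\frac{\ell k}{4m}\Big)\le\frac12.
\]
A witness for $j$ is nonzero on the block of $j$, and on at most one other block. So the recovered features lie in at most $2\dim V$ blocks. \qed

\end{document}
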